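\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\cnt}[1]{\langle #1\rangle}

\begin{document}
\title{Parallel Context Tree Compression of Binary Sequences without Per-Processor Redundancy or a Depth Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel compressors usually pay for each additional processor with a longer code. The two-pass algorithm of Krishnan and Baron compresses $N$ bits on $B$ processors in $O(N/B)$ time. Its redundancy is about $B\log(N/B)$ bits above Rissanen's bound, and it handles context trees of depth at most $\log(N/B)$. We remove both the excess and the depth limit. For binary inputs of known length, we construct a prefix code whose pointwise redundancy is at most $\frac K2\log N+O(1)$ with respect to every context tree with $K$ states. The constant does not depend on the input, the tree, or $B$. For $K\le N^{1-\epsilon}$, with $\epsilon>0$ fixed, the redundancy is also at most $\frac K2\log(N/K)+K\log\log N+O(K)$. The encoder and decoder are deterministic and take $O(N/B+\log^cN)$ time on a shared-memory machine (CREW PRAM), where $c$ is a constant. They are therefore work-efficient for $B\le N/\log^cN$. Unlike the algorithm of Krishnan and Baron, the code does not offer random access.
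\end{abstract}

\section{Introduction}

\subsection{Motivation}

A compressor that runs on many processors usually cuts its input into blocks, and each cut costs bits. The first symbols of a block lose their context, an arithmetic code must be terminated, and the decoder must be told where the next code begins. Sharing one model among the blocks avoids learning the model repeatedly, but it leaves these costs in place. This paper asks whether the redundancy has to grow with the number of processors at all. For binary tree sources and a shared memory, we show that it does not.

\subsection{Related work}

Krishnan and Baron~\cite{KB}, building on~\cite{BaronThesis}, estimate a single minimum description length (MDL) tree source and use it to encode $B$ blocks in $O(N/B)$ time. If the estimated tree has $K$ states, their Theorem~1 bounds the pointwise redundancy by
\begin{equation}\label{eq:KB}
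B\left[\log\frac NB+2\right]+\frac K2\left[\log N+O(1)\right].
\end{equation}
The depth of the tree is at most $\log(N/B)$. We know of no better published guarantee for work-efficient parallel coding of tree sources.

Serial algorithms do better. Context tree weighting (CTW) has redundancy $\frac K2\log(N/K)+O(K)$ for $K\le N$ and needs no depth limit~\cite{CTW,CTWext}. Semi-predictive coding is possible in linear time~\cite{BB,MSW04}. These decoders recover the symbols one after another.

Edwards and Vishkin~\cite{EV} compress and decompress through the Burrows--Wheeler transform (BWT)~\cite{BW} with linear work and polylogarithmic time, but give no redundancy bound of this kind. The codes for the BWT output in~\cite{EVKV} are within a constant factor of the optimal redundancy. A recent BWT code of Garivier~\cite{Gar} has regret $O(2^k\log N)$ against Markov sources of order $k$.

Several of our tools come from elsewhere. Giesen~\cite{Giesen} interleaves entropy coders in one stream without pointers. P\u{a}tra\c{s}cu~\cite{Pat} avoids rounding losses by passing fractional bits up a tree, and the merging of uniform integers that we use is standard in randomness recycling~\cite{DS}. Describing a string by $2\times2$ tables of substring counts, with uniform and hypergeometric laws, is the idea of compression by substring enumeration~\cite{DB,DY}. Mart\'in, Seroussi, and Weinberger studied the finite-state closure and time reversal of tree sources~\cite{MSW04} and their enumerative coding~\cite{MSW08}.

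\subsection{Contributions}

We give one code for $\{0,1\}^N$, the same for every $B$, with the following properties: ({\em i})~its pointwise redundancy is at most $\frac K2\log N+O(1)$ for all trees simultaneously, whatever their depth; ({\em ii})~for fixed $\epsilon$ and $K\le N^{1-\epsilon}$, it is also at most $\frac K2\log(N/K)+K\log\log N+O(K)$, which has the leading term of CTW; and ({\em iii})~encoding and decoding take $O(N/B+\log^cN)$ time on a CREW PRAM. For example, when $B=\sqrt N$ and the tree is fixed, the bound (\ref{eq:KB}) is of order $\sqrt N\log N$. With the same order of running time, ours is within an additive constant of the worst-case lower bound.

The main difficulty lies in large trees. A tree may have on the order of $N/\log N$ states, so powers of its transition matrix are too expensive to compute, and listing all its counts takes too many bits. We instead derive the counts of each context from those of one suffix and one prefix. We then show that writing out the counts of an $O(1/\log N)$ fraction of the contexts breaks every long chain of such derivations (Lemma~\ref{lem:depth}).

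The improvement has a price. Our processors communicate throughout the computation, whereas those of~\cite{KB} are independent once the model is known, and we lose random access. The exponent $c$ is large, and we report no implementation.

Section~\ref{sec:prelim} fixes the notation and the machine model, Section~\ref{sec:alg} presents and analyzes the algorithm, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tree sources}

The input is $x=x_1^N\in\{0,1\}^N$, and the decoder knows $N$. Logarithms are to base 2, and $L=\lceil\log N\rceil$. We assume that $N$ is large, since inputs of bounded length can be sent uncoded. Let $n(w)$ be the number of occurrences of the word $w$ in $x$, with $n(\lambda)=N+1$ for the empty word $\lambda$. Put $n_w=n(w0)+n(w1)$.

A \emph{context tree} is a finite full binary tree with root $\lambda$ in which the children of $w$ are $0w$ and $1w$. We identify it with its set $\cS$ of leaves, or \emph{states}, and write $K=|\cS|$. The set $I$ of internal nodes has $K-1$ elements and is closed under taking suffixes. A tree source draws each symbol with a probability that depends on the state that is a suffix of the past. The word $x_1^{i-1}$ has a suffix in $\cS$ unless $x_1^{i-1}\in I$, which happens for at most $K-1$ indices $i$.

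We will use the following \emph{counting fact}. Suppose that each node of a binary tree has a nonnegative size that is at least the sum of the sizes of its children, and that the root has size $n$. Then at most $n/m$ nodes have two children of size at least $m$. Indeed, the nodes of size at least $m$ form a tree with at most $n/m$ leaves.

\subsection{Universal data compression}

Let $h$ be the binary entropy function, and let $H(w)=n_wh(n(w1)/n_w)$, with $H(w)=0$ if $n_w=0$. The maximum likelihood entropy of $x$ and the \emph{pointwise redundancy} of a code with length function $l$ are
\[
\Hh_\cS=\sum_{s\in\cS}H(s),\qquad \rho(x,\cS)=l(x)-\Hh_\cS .
\]
Every tree source $P$ on $\cS$ satisfies $\Hh_\cS\le-\log P(x)$, for any parameters and any initial past. A bound on $\rho$ therefore holds against all these sources. For a fixed tree, Rissanen's bound~\cite{Ris} says that every prefix code has $\max_x\rho(x,\cS)\ge\frac K2\log N-O(1)$, with a constant that depends on the tree. We use it only as a benchmark.

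\subsection{Parallel computation}

We use the concurrent-read exclusive-write parallel random access machine (CREW PRAM). As in~\cite{KB}, arithmetic on $O(L)$-bit words takes constant time. The \emph{work} of an algorithm is its total number of operations, and we call the algorithm \emph{fast} if its parallel time is $L^{O(1)}$.

We rely on the following deterministic fast algorithms~\cite{JaJa}. Prefix sums, list ranking, Euler tours, tree contraction, and preprocessing for constant-time lowest common ancestor queries take linear work. Sorting and pointer jumping on $n$ items take $O(n\log n)$ work. In addition, Hariharan~\cite{Har} constructs the suffix tree of a length-$N$ string over a fixed alphabet with $O(N)$ work in $O(\log^4N)$ time.

Probabilities are held in floating point with $O(L)$-bit mantissas and exponents. They are computed by adding, multiplying, and dividing nonnegative numbers, and their relative errors are at most $N^{O(1)}$ times the unit roundoff. Any inverse polynomial relative accuracy is thus available. The encoder and decoder round identically. Both compute the table $0!,\dots,N!$ once, by prefix products.

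\section{The Algorithm}\label{sec:alg}

\subsection{Overview}

{\bf Encoder:} Pass~I selects a tree with $O(N/L)$ states. Pass~II encodes $x$ with one of two codes, according to whether $K\le L^3$ or $K>L^3$, and one bit records the choice. Each code consists of a plain header and a single arithmetic codeword shared by all processors.

{\bf Decoder:} For a small tree, the decoder recovers the states at regularly spaced times and then the symbols between them. For a large tree, it recovers a BWT of $x$ from coarse to fine and inverts it.

We describe the two codes before Pass~I, because their lengths determine the selection rule.

\subsection{Parallel arithmetic coding}

{\bf Schedules:} The decoder learns $x$ by asking binary \emph{questions}. Each question assigns nominal probabilities $p_0$ and $p_1=1-p_0$ to its answers. A \emph{job} is an adaptive sequence of $O(L)$ questions, and its probability is the product of the nominal probabilities of the answers received. A \emph{batch} is a list of jobs determined by the answers in earlier batches. Jobs in one batch do not use each other's answers.

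A batch is \emph{admissible} if it has only one job, or if each of its jobs has probability at most $4/5$ whatever the answers. A \emph{schedule} is a sequence of $L^{O(1)}$ admissible batches with at most $N^2$ questions in all. Its \emph{ideal length} $\Lambda$ is minus the logarithm of the product of the probabilities of its jobs.

\begin{lemma}\label{lem:coder}
The answers to a schedule have a prefix code of length at most $\Lambda+3$. Suppose that the questions can be formed, and their nominal probabilities computed to within $N^{-3}$, by fast steps of total work $W$. Then the decoder, and the encoder when given the answers, are fast and use $O(W+\Lambda)+L^{O(1)}$ work.
\end{lemma}

\begin{proof}
A \emph{register} is a pair of integers $(u,R)$ with $0\le u<R$, called its value and its range. A new register is $(0,1)$. The decoder has three operations.
\begin{itemize}
\item \emph{Read} a code bit $\beta$, replacing $(u,R)$ by $(2u+\beta,2R)$.
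\item \emph{Merge} $(u,R)$ and $(u',R')$ into $(uR'+u',RR')$.
\item \emph{Answer} a question. First read for as long as $R<N^3$. With $\eta=N^{-3}$ and the computed approximation $\hat p\in[0,1]$ of $p_1$, set
\[
R_1=\left\lfloor R\,\frac{\hat p+3\eta}{1+6\eta}\right\rfloor,\qquad R_0=R-R_1 .
\]
If $u<R_0$, the answer is 0 and the register becomes $(u,R_0)$. Otherwise the answer is 1 and the register becomes $(u-R_0,R_1)$.
\end{itemize}
Since $1/R\le\eta$ and $|\hat p-p_1|\le\eta$, both answers $a$ satisfy
\begin{equation}\label{eq:ratio}
\frac{p_a}{1+6\eta}<\frac{R_a}R\le p_a+6\eta .
\end{equation}
In particular, the ratios $R_a/R$ of a job of probability at most $4/5$ have product at most $0.9$. Let $\kappa=O(L)$ be the least integer with $0.9^\kappa\le(2N^3)^{-2}$.

\emph{Decoding.} Between batches there is one register, which is initially new. A batch with fewer than $\kappa$ jobs runs serially on it. Any other batch is divided into bundles of $\kappa$ to $2\kappa-1$ jobs. The bundles are numbered from 1 and form a tree in which the children of $i$ are $2i$ and $2i+1$, when present. The levels run from the bottom up, and each bundle runs its jobs serially. One leaf inherits the existing register, and the other leaves start new ones. An inner bundle starts from the merge of its children's registers, or from the register of its only child. The bundles on a level advance in lockstep, and a prefix sum gives each its share of the next code bits.

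A bundle that starts with range below $(2N^3)^2$ must read at some point, since otherwise its range would fall below 1. From then on its range is below $2N^3$. By induction, all ranges stay below $(2N^3)^2$ and fit in $O(L)$ bits.

\emph{Encoding.} The ranges and the pattern of reads depend only on the answers, so the encoder can compute them by simulating the decoder. Let $T$ be the number of bits read and $R_f$ the final range. Following the product of all current ranges gives $R_f=2^T\prod(R_a/R)$. By (\ref{eq:ratio}) and the bound on the number of questions,
\[
T\le\log R_f+\Lambda+1 .
\]
Given the answers, each operation can be undone from any value in its output range. Hence every final value $u_f\in[0,R_f)$, run backward, yields $T$ bits that produce the correct answers.

It remains to save $\log R_f$ bits. Let $(u',R')$ be the register just after the last merge, or the initial register if there is no merge. The $T'$ bits read after this moment are all read by this register. Let $V$ be the integer that they spell. We have $R_f\le2^{T'}$, because either $R'=1$ or a whole bundle follows the merge. Also, $2^{T'}u'+V-u_f$ depends only on the answers. As $u_f$ varies, $2^{T'}u'+V$ therefore runs through $R_f$ consecutive integers. These contain an aligned dyadic block of size $2^k>R_f/4$, and $k\le T'$.

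Within this block, $u'$ and all but the last $k$ bits of $V$ are constant, and $u'$ determines all earlier bits. So the first $T-k\le\Lambda+3$ bits produce the correct answers under every continuation. We take them as the codeword, which makes the code prefix-free. There are $L^{O(1)}$ lockstep steps in each direction, and the register operations cost $O(1)$ per question and per bit read.
\end{proof}

{\bf Splits:} The \emph{weight} of a binary string is its number of ones. For an interval $J$ of a string, with length $n$ and weight $k$, write $\cnt J=\binom nk$. Suppose that the decoder knows $n$, $k$, and a division of $J$ into two intervals $J_1,J_2$, the shorter of which has length $m\ge0$. A \emph{split} is the job that finds the weight of the shorter part by binary search under the hypergeometric law
\[
g(j)=\binom mj\binom{n-m}{k-j}\Big/\binom nk .
\]
The probability of this job is $\cnt{J_1}\cnt{J_2}/\cnt J$.

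\begin{lemma}\label{lem:split}
(a) If a string of length $n\le N$ is subdivided by $r$ successive splits, then their nominal probabilities can be computed by fast steps of total work $O(n+rL)$.

(b) Strings $J_1,\dots,J_r$ of known lengths and weights, with total length $n\le N$, can be described by $O(L)$ admissible batches with ideal length $\sum_i\log\cnt{J_i}$ and work $O(n+r)$.
\end{lemma}

\begin{proof}
(a) Consider one split with $m\ge1$. Each nominal probability is a ratio of sums of $g$ over intervals. On the support of $g$, the ratio
\[
\frac{g(j+1)}{g(j)}=\frac{(m-j)(k-j)}{(j+1)(n-m-k+j+1)}
\]
is multiplied by at most $(j+1)/(j+2)\le e^{-1/m}$ when $j$ increases by one. The largest term of an interval is the one nearest the mode $\lfloor(k+1)(m+1)/(n+2)\rfloor$. A term of that interval at distance $t$ from it is at most $e^{-t(t-1)/(2m)}$ times as large. Thus $O(\sqrt{mL})$ terms give the sum to relative error $N^{-4}$, and each term takes constant time from the factorial table.

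The $i$th question of the search involves $O(m/2^i)$ values. Since $\min\{a,b\}\le\sqrt{ab}$, the work for the split is of order
\[
\sum_i\min\{m/2^i,\sqrt{mL}\}=O(m^{3/4}L^{1/4}).
\]
Splits with $m<L$ cost $O(rL)$ in all. By the counting fact, a string of length $n$ has at most $n/(2^jL)$ splits with $2^jL\le m<2^{j+1}L$. Each costs $O(2^{3j/4}L)$, and the sum over $j\ge0$ is $O(n)$.

(b) Repeatedly split in half every nonconstant piece longer than $2L$, with one batch per level. There are at most $n/L$ such splits. In a last batch, each remaining nonconstant piece $J$ is one job. It asks for the symbols in order, with $p_1$ equal to the remaining weight divided by the remaining length. Its probability is $1/\cnt J\le1/2$. The probabilities telescope to $\prod_i\cnt{J_i}^{-1}$, and (a) bounds the work.

To check admissibility, consider any outcome of a halving split. Let the first half have $a$ ones and $b$ zeros, and the second $c$ ones and $d$ zeros. Exchanging the symbols if necessary, assume $bc\ge ad$. Then $bc\ge1$, since both halves are nonempty and the piece is nonconstant. The outcome with $a+1$ ones in the first half is $bc/((a+1)(d+1))$ times as probable. If $ad\ge1$, this ratio is at least $1/4$. If $a=0$ or $d=0$, it is at least the ratio of the shorter half to the longer, which is at least $1/2$. So no outcome has probability above $4/5$.
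\end{proof}

\subsection{Source description for small trees}

Let $K\le L^3$.

{\bf Header:} The tree is described by its natural code of $2K-1$ bits~\cite{CTW}. As suggested in~\cite{KB}, we quantize each parameter to $O(\sqrt{N/K})$ levels. Let $G=\lceil\sqrt{N/K}\,\rceil$, and take the levels $j^2/(2G^2)$ and $1-j^2/(2G^2)$ for $1\le j\le G$. If $\theta=n(s1)/n_s\le1/2$, choose the least level $r=j^2/(2G^2)\ge\theta$. In nats,
\[
D(\theta\|r)\le\frac{(r-\theta)^2}{r(1-r)}\le\frac{j^2/G^4}{j^2/(4G^2)}=\frac4{G^2}.
\]
The case $\theta>1/2$ is symmetric, and any level will do if $n_s=0$. The header has $\frac K2\log(N/K)+O(K)$ bits.

Let $P$ be the source with these parameters, using probability $1/2$ whenever $x_1^{i-1}\in I$. Since $\sum_sn_s\le N$,
\begin{equation}\label{eq:quant}
-\log P(x)\le\Hh_\cS+4K\log e+K .
\end{equation}

{\bf Rounds:} A \emph{round} is a list of $n$ binary tests. Each test has a label, from a set of size $L^{O(1)}$, that determines its probability $p$ of success. To describe the outcomes, sort the tests stably by label. For a label with $n'$ tests, a one-job batch finds the number $k$ of successes by binary search under the binomial law. Lemma~\ref{lem:split}(b) then describes their arrangement. The ideal length is exactly $-\log[p^k(1-p)^{n'-k}]$, as if the tests were coded one by one. These batches are admissible even when $p$ is close to 0 or 1.

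{\bf States and symbols:} We use a finite-state closure of the tree (cf.~\cite{MSW04}). Let $U$ be the set of all prefixes of its nodes, and let $M=|U|$, so that $K\le M\le2K^2$. Let $u_i$ be the longest suffix of $x_1^i$ in $U$. Since $U$ is closed under prefixes, $u_{i+1}$ is the longest suffix of $u_ix_{i+1}$ in $U$. Any suffix of $x_1^i$ in $\cS$ is a suffix of $u_i$. Hence $u_i$ determines the law of $x_{i+1}$ under $P$, and $(u_i)$ is a Markov chain that starts at $\lambda$.

We first describe $u_{kM}$ for $1\le k\le N/M$ by midpoint refinement, as in L\'evy's construction of Brownian motion. For $j=L,\dots,0$, consider the indices $k$ that are odd multiples of $2^j$. Given the states already described, the corresponding states are independent. The law of each depends only on $j$, on $u_{(k-2^j)M}$, and, if $k+2^j\le N/M$, on $u_{(k+2^j)M}$. We use $M$ rounds for each $j$. In round $i$, every state not yet identified is tested for being the $i$th element of $U$.

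These states cut $x$ into conditionally independent blocks of length at most $M$. In $M$ further rounds we test the $i$th symbol of every block. Its conditional law depends only on $i$, the current state, and the final state of the block if that was described.

Every test is given its conditional probability under $P$, so the labels range over sets of size $L^{O(1)}$. There are $L^{O(1)}$ rounds and at most $2N$ tests. By the chain rule, the ideal length is $-\log P(x)$. Lemma~\ref{lem:coder} and (\ref{eq:quant}) now give the following.

\begin{proposition}\label{prop:small}
For a tree with $K\le L^3$ states, this code has length at most $\Hh_\cS+\frac K2\log(N/K)+O(K)$.
\end{proposition}

\subsection{Source description for large trees}

Let $L^3<K\le N$, and suppose that every word of $I$ occurs in $x$.

{\bf The transform:} Sort the $N$ proper suffixes $x_{i+1}^N$, $1\le i\le N$, lexicographically, with each word preceding its extensions. Let $y_1^N$ list their preceding symbols $x_i$ in this order. This is a BWT of $x$. It sorts by the future, although the tree conditions on the past; Lemma~\ref{lem:reverse} will reconcile the two.

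For a word $z$ over $\{0,1,2\}$, let $A(z)$ be the number of proper suffixes smaller than $z$. Let $Y_b(t)$ be the number of symbols $b$ in $y_1^t$, and put $\iota=A(x)$. For $b\in\{0,1\}$, the number of suffixes smaller than $bz$, counting $x$ itself, is $\alpha=1+b\,n(0)+Y_b(A(z))$. The word $x$ is among them exactly when $\alpha>\iota$. This gives the backward search identity~\cite{FM}
\begin{equation}\label{eq:LF}
A(bz)=\alpha-1_{\{\alpha>\iota\}} .
\end{equation}

The proper suffixes that begin with a binary word $w$ occupy the interval $J(w)=(A(w),A(w2)]$. On it, $y$ has $n(0w)$ zeros and $n(1w)$ ones. The four \emph{boundaries}
\[
A(w)\le A(w0)\le A(w1)\le A(w2)
\]
divide $J(w)$ into a \emph{head} of length at most one, $J(w0)$, and $J(w1)$. The \emph{record} of $w$ consists of these boundaries and the values of $Y_1$ at them. By (\ref{eq:LF}), the record of $w$ determines the boundaries of $0w$ and $1w$, once $\iota$ and $n(0)$ are known.

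{\bf Dependencies:} For $w\in I\setminus\{\lambda\}$, let $\pi(w)\in I$ be $w$ without its first symbol. Let $f(w)$ be the longest proper prefix of $w$ in $I$; this is the Aho--Corasick failure link~\cite{AC} for the reversed words. We will derive the record of $w$ from those of $\pi(w)$ and $f(w)$. The next lemma keeps the chains of derivations short.

\begin{lemma}\label{lem:depth}
There is a set $Z\subseteq I$ with $\lambda\in Z$ and $|Z|\le1+9K/L$ such that every path in $I\setminus Z$ along the arcs $w\to\pi(w)$ and $w\to f(w)$ has at most $(L+1)L^2$ vertices. Given the arcs and the numbers $|w|$ and $n(w)$, it can be found by a fast algorithm with $O(KL)$ work.
\end{lemma}

\begin{proof}
Put $\lambda$ in $Z$. The \emph{class} of $w$ is $\lfloor\log n(w)\rfloor$. There are at most $L+1$ classes, and the class never decreases along an arc. It suffices to limit paths within each class $k$ to $L^2$ vertices.

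\emph{Rows.} For $u,v\in I$ of class $k$, write $u\sim v$ if one is a prefix of the other. If $u$ is a prefix of both $v$ and $v'$, all of class $k$, then $v\sim v'$. Otherwise we would have $n(u)\ge n(v)+n(v')\ge2^{k+1}$. It follows that $\sim$ is an equivalence relation, and we call its parts \emph{rows}. A row has at most one word of each length. An $f$-arc within the class leads to the next shorter word of the same row.

Let $bu\to u$ and $b'v\to v$ be $\pi$-arcs within the class. If $bu\sim b'v$, then clearly $u\sim v$. Conversely, suppose that $u$ is a prefix of $v$. Then $n(bu)\ge2^k$ and $n(b'u)\ge n(b'v)\ge2^k$, while $n(u)<2^{k+1}$. This forces $b=b'$, and so $bu\sim b'v$. The directed graph that the $\pi$-arcs induce on the rows therefore has in-degree and out-degree at most one. It is a disjoint union of paths and cycles, possibly including loops.

\emph{Groups.} Divide every component with at least $L$ rows into runs of $L$ to $2L-1$ consecutive rows. In each run, put a row with the fewest words into $Z$. Over all classes this adds at most $K/L$ words. The remaining rows form connected \emph{groups} of fewer than $4L$ rows each.

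\emph{Chunks.} Sort the words of each group by length, and cut the sorted list into \emph{chunks} of $L^2$ words, the last possibly smaller. In every chunk but the first, put into $Z$ the two shortest words that each row has in that chunk, or all of them if there are fewer. Charge these at most $8L$ words to the preceding chunk, which is full. This adds at most $8K/L$ words in all.

Now let $w\to w'$ be an arc within the class, with $w,w'\notin Z$. Both ends lie in one group, and $w'$ is shorter than $w$. If $w$ lies in the first chunk, so does $w'$. Otherwise the chunk of $w$ contains two shorter words of its row. Let $v$ be the shorter of the two. Whether $w'=\pi(w)$ or $w'=f(w)$, we have $|v|<|w'|<|w|$, so $w'$ again lies in the chunk of $w$. A path within the class therefore stays in one chunk.

Rows, runs, groups, and chunks are found by a constant number of sorts, prefix sums, and pointer jumping passes on $O(K)$ items.
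\end{proof}

Define the \emph{phase} of $w$ by $t(w)=0$ for $w\in Z$, and $t(w)=1+\max\{t(\pi(w)),t(f(w))\}$ otherwise. There are $O(L^3)$ phases.

{\bf Header:} Let $e_w$ be the smallest entry of the table $(n(bwa))_{b,a\in\{0,1\}}$. The header contains the following.
\begin{itemize}
\item The numbers $K$ and $\iota$.
\item The tree, in $O(K)$ bits, represented as in~\cite{Bel}. The lexicographic order of $I$ is a preorder of the tree with parent map $f$, and we send that tree as balanced parentheses. For each $w$ in this order we send the symbol that follows $f(w)$ in $w$ (if $w\ne\lambda$), and whether $0w\in I$, $1w\in I$, and $w\in Z$. Since $w\mapsto bw$ preserves the order, these bits also determine $\pi$.
\item The records of the words in $Z$, in $O(|Z|L)=O(K)$ bits. The record of $\lambda$ gives $n(0)$.
\item For each $w\in I\setminus Z$, the symbol of $y$ in the head of $J(w)$ (a dummy bit if the head is empty), the position of $e_w$ in its table, and the number of binary digits of $e_w$. These fields have fixed width $\log\log N+O(1)$. They are followed by the digits of all these $e_w$.
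\end{itemize}
The length of the header is at most
\begin{equation}\label{eq:header}
\sum_{w\in I}\log(e_w+1)+K\log\log N+O(K).
\end{equation}

{\bf Recovering the records:} Say that $w\in I\setminus\{\lambda\}$ is \emph{attached} to $q=f(w)a$, where $a$ is the symbol that follows $f(w)$ in $w$. No word attached to $q$ is a proper prefix of another, so their intervals are disjoint subintervals of $J(q)$.

For each $q=va$ with $v\in I$ and $a\in\{0,1\}$, form a \emph{list}. It begins and ends with the endpoints of $J(q)$. Between them come the two endpoints of $J(w)$ for each attached $w$, in lexicographic order of $w$. Positions in the list are nondecreasing. The two outer entries count as revealed, since they belong to the record of $v$. To \emph{reveal} an inner entry, we split the interval between its nearest revealed neighbors at that entry, and so learn $Y_1$ there.

Phase $t\ge1$ treats all words $w$ with $t(w)=t$ in three steps.
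\begin{enumerate}
\item Compute the boundaries of $w$ from the record of $\pi(w)$ by (\ref{eq:LF}).
\item In each list, number the entries of these words $1,2,\dots$ from left to right. Reveal them in $O(L)$ batches, in decreasing order of the largest power of two that divides their number. Two entries of one list in the same batch are separated by an entry revealed earlier, so their splits do not interact. Add a dummy question with $p_0=p_1=1/2$ to every split. This makes the batches admissible and costs at most $2K$ bits in all.
\item Now $Y_1$ is known at both ends of $J(w)$. The symbol in the head then gives the weight of $J(w0)\cup J(w1)$. Together with the lengths of $J(w0)$ and $J(w1)$, this gives all row and column sums of the table $(n(bwa))$. The entry $e_w$ determines the table, and hence the record of $w$.
\end{enumerate}

After the last phase, all records are known. Consecutive entries of a list bound either an attached interval $J(w)$ or a \emph{gap}. Descending through the tree with parent map $f$ shows that the gaps and the heads partition $(0,N]$. There are $O(K)$ gaps, and their lengths and weights are known. We describe them by Lemma~\ref{lem:split}(b). This determines $y$, and $(y,\iota)$ determines $x$ by (\ref{eq:LF}).

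{\bf Coding length:} For the analysis, imagine that the entries of words in $Z$ are also revealed by splits, one at a time after all the others. This can only increase the ideal length. The probabilities of all splits and gaps in the list of $q$ then telescope to $\prod_w\cnt{J(w)}/\cnt{J(q)}$, where $w$ runs over the words attached to $q$. Every $w\in I\setminus\{\lambda\}$ is attached to exactly one $q$. Hence
\begin{equation}\label{eq:Pi}
\Lambda\le\log\Pi+2K,\qquad
\Pi=\cnt{J(\lambda)}\prod_{w\in I}\frac{\cnt{J(w0)}\cnt{J(w1)}}{\cnt{J(w)}} .
\end{equation}

\begin{lemma}\label{lem:reverse}
Let $E(w)=\binom{n_w}{n(w1)}$. Then $\Pi\le(N+1)\prod_{s\in\cS}E(s)$.
\end{lemma}

\begin{proof}
Fix $w\in I$. Let $\tau$ be the sum of the table $(n(bwa))$, let $r=n(1w0)+n(1w1)$, and let $k=n(0w1)+n(1w1)$. Expanding the multinomial coefficient of the table by columns and by rows gives
\[
\cnt{J(w0)}\cnt{J(w1)}\binom\tau k=E(0w)E(1w)\binom\tau r .
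\]
The interval $J(w)$ contains $J(w0)\cup J(w1)$, which has length $\tau$ and weight $r$. So $\cnt{J(w)}\ge\binom\tau r$, and
\[
\frac{\cnt{J(w0)}\cnt{J(w1)}}{\cnt{J(w)}}\le\frac{E(0w)E(1w)}{E(w)}\,\delta_w,\qquad
\delta_w=E(w)\Big/\binom\tau k .
\]
Every occurrence of $wa$ has a preceding symbol, except one at the start of $x$. Thus $\delta_w=1$ unless $w=x_1^{i-1}$ for some $i\le N$, in which case
\[
\delta_w=\frac{n_w}{n(x_1^i)}\le\frac{n(x_1^{i-1})}{n(x_1^i)} .
\]
The ratios on the right are at least 1, and their product over $i=1,\dots,N$ is $N+1$. Finally, the product of $E(0w)E(1w)/E(w)$ over $I$ is $\prod_sE(s)/E(\lambda)$, and $E(\lambda)=\cnt{J(\lambda)}$.
\end{proof}

\begin{proposition}\label{prop:large}
For a tree with $L^3<K\le N$ states whose internal nodes all occur in $x$, this code has length at most
\[
\Hh_\cS+\frac K2\log\frac NK+K\log\log N+O(K).
\]
\end{proposition}

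\begin{proof}
Let $\mu_s=\min\{n(s0),n(s1)\}$. Stirling's bound $\binom nk\le2^{nh(k/n)}\sqrt{n/(2\pi k(n-k))}$ for $0<k<n$ gives
\[
\log E(s)\le H(s)-\tfrac12\log(\mu_s+1),
\]
and this also holds when $\mu_s=0$. Combine it with (\ref{eq:header}), (\ref{eq:Pi}), and Lemmas~\ref{lem:coder} and~\ref{lem:reverse}. Since $\log(N+1)=O(K)$, the length is at most $\Hh_\cS+\Delta+K\log\log N+O(K)$, where
\[
\Delta=\sum_{w\in I}\log(e_w+1)-\frac12\sum_{s\in\cS}\log(\mu_s+1).
\]
If the state $s$ is a child of $w$, then $e_w\le\mu_s$. So $\Delta\le\frac12\sum_wd_w\log(e_w+1)$, where $d_w\le2$ is the number of internal children of $w$, and $\sum_wd_w=K-2$.

Let $m_w$ be the number of integers $j\ge0$ with $e_w\ge2^jN/K$. Then $\log(e_w+1)\le\log(2N/K)+m_w$. Both $n_{0w}$ and $n_{1w}$ are at least $e_w$, so the counting fact gives $\sum_wm_w\le\sum_{j\ge0}K/2^j=2K$. Therefore $\Delta\le\frac K2\log(2N/K)+2K$.
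\end{proof}

\subsection{Pass~I}

{\bf Candidate trees:} Fix $\epsilon\in(0,1/2]$, and let $\Gamma$ be the set of integers in $[\frac\epsilon2\log N,\log N]$. Let $\widetilde H(w)\ge0$ be a fixed-point approximation of $H(w)$ to within $1/N$. It depends only on the two counts, and it is zero when $n_w\le1$. At most $N$ states of any tree have $n_s>0$, so the total error in $\Hh_\cS$ is at most one bit.

For $\gamma\in\Gamma$, apply the usual pruning recursion
\begin{equation}\label{eq:prune}
F_\gamma(w)=\min\{\widetilde H(w),\ \gamma+F_\gamma(0w)+F_\gamma(1w)\},
\end{equation}
with $F_\gamma(w)=0$ if $n_w\le1$. Starting at the root, keep the children of a node only when the second term is strictly smaller. The resulting tree $\cS_\gamma$, with $K_\gamma$ states, minimizes $\sum_s\widetilde H(s)+\gamma(K-1)$ over all trees. Hence
\begin{equation}\label{eq:opt}
\Hh_{\cS_\gamma}+\gamma K_\gamma\le\Hh_\cS+\gamma|\cS|+2\qquad\text{for every tree }\cS .
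\end{equation}
Comparison with the one-state tree gives $K_\gamma=O(N/L)$, and all internal nodes of $\cS_\gamma$ occur in $x$. Since $F_\gamma$ is nondecreasing in $\gamma$, the trees shrink as $\gamma$ grows, as in cost-complexity pruning~\cite{CART}.

{\bf Selection:} By Propositions~\ref{prop:small} and~\ref{prop:large}, there is a constant $C>0$ such that coding with $\cS_\gamma$ takes at most $\Hh_{\cS_\gamma}+\varphi(K_\gamma)$ bits, where
\[
\varphi(k)=\frac k2\log\frac Nk+Ck+1_{\{k>L^3\}}\,k\log\log N .
\]
The encoder evaluates this bound to within $O(1)$ bits for each $\gamma\in\Gamma$ and uses the tree with the smallest value.

\begin{theorem}\label{thm:red}
Fix $\epsilon\in(0,1/2]$ and let $N\ge4$. The code above is a prefix code on $\{0,1\}^N$. For every input $x$ and every context tree $\cS$ with $K$ states, of any depth,
\begin{equation}\label{eq:main}
\rho(x,\cS)\le\frac K2\log N+O(1).
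\end{equation}
If $K\le N^{1-\epsilon}$, then also
\begin{equation}\label{eq:fine}
\rho(x,\cS)\le\frac K2\log\frac NK+K\log\log N+O(K).
\end{equation}
The implied constants depend at most on $\epsilon$.
\end{theorem}

\begin{proof}
Both headers are self-delimiting, so Lemma~\ref{lem:coder} gives the prefix property. For every $\gamma\in\Gamma$, the selection rule and (\ref{eq:opt}) give
\begin{equation}\label{eq:master}
\rho(x,\cS)\le\gamma K+\sup_{k\ge1}\,[\varphi(k)-\gamma k]+O(1).
\end{equation}

For (\ref{eq:main}), take $\gamma=\lfloor\frac12\log N\rfloor$. If $k>L^3$, then $\log\log N\le\frac13\log k$. So for all $k\ge1$,
\[
\varphi(k)-\gamma k\le k\left(C+1-\tfrac16\log k\right),
\]
and the right side is bounded above by a constant.

For (\ref{eq:fine}), take $\gamma=\lceil\frac12\log(N/K)+\log\log N+C\rceil$. This lies in $\Gamma$ because $K\le N^{1-\epsilon}$ and $N$ is large. Now $\varphi(k)-\gamma k\le\frac k2\log(K/k)\le K$ for all $k\ge1$, and (\ref{eq:master}) gives the claim.
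\end{proof}

\subsection{Time complexity of the encoder and decoder}

\begin{theorem}\label{thm:time}
There is an absolute constant $c$ such that, for fixed $\epsilon$, the encoder and decoder each run deterministically in $O(N/B+\log^cN)$ time on a CREW PRAM with $B$ processors and $O(\log N)$-bit words. The codeword does not depend on $B$.
\end{theorem}

\begin{proof}
By Brent's scheduling principle~\cite{JaJa}, with processors allocated by prefix sums, it suffices to show that every stage is fast and uses $O(N)$ work.
\begin{itemize}
\item \emph{Counts and entropies.} Build the suffix tree of the reversal of $x_1^{N-1}$ with an end marker, and label the leaf of $x_1^{i-1}$ by $x_i$. Subtree sums give $n(w0)$ and $n(w1)$. The series $\ln\frac j{j-1}=\sum_{i\ge1}1/(ij^i)$ reaches error $N^{-5}$ after $O(L/\log j)$ terms, and $\sum_{j=2}^NL/\log j=O(N)$. Prefix sums then give a table of logarithms, from which each $\widetilde H(w)$ takes constant time.

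\item \emph{Pruning.} The counts are constant along an edge of the suffix tree, so either all words on the edge are split or none is. For an inner node $v$ whose incoming edge has length $d$, with $d=1$ at the root, (\ref{eq:prune}) becomes $F_v=\min\{\widetilde H(v),\gamma d+\sum_{v'}F_{v'}\}$. Here $v'$ runs over the children of $v$, and leaves have value zero. Maps $z\mapsto\min\{a,b+z\}$ are closed under composition, so tree contraction computes all $F_v$ with linear work. We do this for the least $\gamma\in\Gamma$ and write out the $O(N/L)$ nodes of $\cS_\gamma$, with a position in $x$ and a length for each internal node. Each of the other $O(L)$ candidates is obtained by pruning this tree with $O(N/L)$ work.

\item \emph{Small trees.} The automaton on $U$, the $L^{O(1)}$ required powers of its transition matrix, and the probabilities of both outcomes for every label take $L^{O(1)}$ operations. The state $u_i$ depends only on the last $K-1$ symbols. The encoder thus finds the initial state of a block by running the automaton from $\lambda$ over the preceding block. A round of $n$ tests takes $O(n)+L^{O(1)}$ work, using a counting sort on its $L^{O(1)}$ labels, prefix products for the binomial laws, and Lemma~\ref{lem:split}(b).

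\item \emph{Large trees, preparation.} The suffix tree of $x$ gives $y$, $\iota$, and constant-time comparison of substrings. With it, the encoder sorts $I$ and finds the extensions in $I$, the count, and the record of each word by binary search. It then applies Lemma~\ref{lem:depth}. The header is written and parsed by prefix sums and sorting. Both sides compute the phases in increasing order, examining each arc once, when the phase of the word it points to is found. The order of revelation is then fixed. The nearest neighbors of an entry among those revealed before it are found in $O(L)$ steps in a balanced tree of minima. All this takes $O(N+KL)=O(N)$ work.

\item \emph{Large trees, splits.} The splits in the lists, the imagined splits for $Z$, and the divisions of each $J(w)$ at its boundaries together form one successive subdivision of $(0,N]$ by $O(K)$ splits. By Lemma~\ref{lem:split}, the coded splits and the gaps take $O(N+KL)=O(N)$ work.

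\item \emph{Arithmetic coding.} Both schedules have $W=O(N)$, and $\Lambda=O(N)$ by (\ref{eq:quant}), (\ref{eq:Pi}), and Lemma~\ref{lem:reverse}. The encoder obtains each answer in constant time from prefix sums of the string being described. Lemma~\ref{lem:coder} applies.

\item \emph{Inverting the transform.} Let $z$ be the proper suffix of rank $j$, so that $A(z)=j-1$. Equation (\ref{eq:LF}) with $b=y_j$ gives the rank of the next longer suffix, and $\alpha=\iota$ signals that this suffix is $x$. Ranking the resulting list from the empty suffix yields $x_N,\dots,x_1$, as in~\cite{EV}.
\end{itemize}
None of these steps refers to $B$.
\end{proof}

\section{Conclusion}\label{sec:concl}

On a CREW PRAM, binary sequences can be compressed and decompressed with linear work and polylogarithmic time, at redundancy $\frac K2\log N+O(1)$ with respect to every context tree. For $B\le N/\log^cN$ in this model, neither the term $B\log(N/B)$ of (\ref{eq:KB}) nor the depth limit is needed.

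Three questions remain. For trees with more than $L^3$ states, (\ref{eq:fine}) exceeds the serial CTW bound by the $K\log\log N$ bits spent on the lengths of the numbers $e_w$, and we have proved it only for $K\le N^{1-\epsilon}$. It would be interesting to match CTW to within $O(K)$ bits for all $K$. We have also made no attempt to reduce $c$, as a practical version would require. Finally, we do not know how much redundancy is necessary when random access must be kept.

\end{document}
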